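# The exponential cost of local message passing in GraphDeepONet for the inviscid Burgers' equation

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphDeepONet combines message passing, softmax pooling and a trunk net with $p$ basis functions. Its universality was established on the complete graph, whereas its implementation uses a nearest-neighbour graph. We quantify the cost of this difference for the periodic inviscid Burgers' equation, with one initial frame drawn from a sufficiently large Hölder ball of order $s$. Suppose that messages travel a distance at most $r$ and that the terms of the output expansion have norm at most $B$. Put $n_*=\min\{1/r,\varepsilon^{-2/(s+1)}\}$. For suitable data distributions and large $n_*$, an $L^2$ error of $\varepsilon$ requires $pB\ge e^{cn_*}$ and $p\log B\ge e^{c\sqrt{n_*}}$, on every grid and for networks of any width and depth. On fine grids with edges of length up to $r$, both exponents are attained up to powers of $\log(1/\varepsilon)$. On increasingly fine random nearest-neighbour graphs with $B\le p$, the optimal rate is therefore $(\log p)^{-(s+1)/2}$, up to powers of $\log\log p$. On the complete graph the error is $O(p^{-1/2})$.

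## 1 Introduction

Neural operators approximate the map from the data of a partial differential equation (PDE) to its solution. DeepONet (Lu et al., 2021) does so with a trunk net, which supplies basis functions, and a branch net, which supplies their coefficients. Cho et al. (2024) proposed GraphDeepONet, whose branch net passes messages between irregularly placed sensors and then applies one softmax aggregation per coefficient.

Their universality proof ends with an error bound that is algebraic in the number $p$ of basis functions. That proof lets every sensor communicate with every other. Their experiments instead connect each sensor to six or eight neighbours.

For a purely local solver, messages that travel more slowly than the waves violate the Courant–Friedrichs–Lewy (CFL) condition and prevent convergence. GraphDeepONet may escape this obstruction, because its decoder is global. However, nothing nonlinear follows the aggregation. Distant sensors therefore interact only through the softmax denominators, and there are only $p$ of these.

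In this study, we ask how far the approximation theory can be extended to local graphs. We consider the inviscid Burgers' equation with one initial frame from a large Hölder ball, and we write $B$ for the size of the largest term in the output expansion. Our contributions are the following.

- For one fixed random field, we prove that $pB$ must be exponential in the smaller of $\varepsilon^{-2/(s+1)}$ and $1/r$. Here $1/r$ measures the violation of the CFL condition. A single shock causes this obstruction.
- Large terms that cancel each other do not remove the difficulty. For distributions depending on $\varepsilon$ and $r$, even $p\log B$ must be exponential in the square root of the same quantity.
- On fine grids, we construct GraphDeepONets that attain each exponent up to powers of $\log(1/\varepsilon)$. For random nearest-neighbour graphs and $B\le p$, this identifies a logarithmic rate that no number of message-passing steps improves.

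## 2 Related work

Lanthaler et al. (2022, 2023) proved lower bounds for DeepONet on the inviscid Burgers' equation. These come from the linear span of the trunk net and are algebraic in $p$. Lanthaler and Stuart (2023) obtained exponential bounds on the number of parameters for worst-case operators in a regularity class. Our bounds concern a fixed PDE and allow unlimited parameters in the branch net.

Tesán et al. (2025) studied the CFL condition for graph solvers with nodewise decoders. The failure theorem of Cho et al. (2024) also concerns nodewise outputs, on the event that all sensors fall in a small set. Neither covers a global decoder.

Another line of work studies one attention layer. Sanford et al. (2023) used set disjointness to prove polynomial size bounds. Hsu (2026) and Hsu and Xu (2026) used the fact that a head on Boolean inputs is a ratio of affine functions, which is also our starting point. The resulting degree arguments give bounds at most linear in the number of bits. Rajaraman et al. (2026) showed by counting that almost all Boolean functions need exponentially many heads. We need exponential bounds for functions that Burgers' equation itself produces.

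Several tools are borrowed. The approximate-rank bound for disjointness is due to Razborov (2003). We derive the form we need by the method of Sherstov (2011), with a balanced gadget as in Lee and Zhang (2010). Our approximation of a minimum uses the Chebyshev construction of Nisan and Szegedy (1994), and parallels quantum minimum finding (Dürr and Høyer, 1996). Subtracting an interpolant to gain one order of accuracy follows quantum integration (Novak, 2001).

## 3 GraphDeepONet with limited reach

### 3.1 Problem statement

On $\mathbb T=\mathbb R/\mathbb Z$, let $\mathcal Gu$ be the entropy solution at time $1$ of
$$\partial_t v+\partial_x(v^2/2)=0,\qquad v(0,\cdot)=u.$$

Fix $s>0$ and put $\sigma=\lfloor s\rfloor+1$. Let $\mathcal U$ consist of the continuous periodic functions $u$ such that $|u|\le A$ and, on every interval $I$ with $|I|\le1$, some polynomial of degree less than $\sigma$ is within $A|I|^s$ of $u$. This is a Hölder–Zygmund ball of order $s$. Throughout, $A$ is sufficiently large in terms of $s$.

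The positive constants $c,C,n_0$ depend only on $s$ and $A$. We write $\|\cdot\|$ for the $L^2(\mathbb T)$ norm.

### 3.2 The model

GraphDeepONet encodes $(u(x_i),x_i)$ at distinct sensors $x_0,\dots,x_{N-1}$. It then performs $k$ latent updates, each with $M$ message-passing steps. Its prediction at time $k\Delta t=1$ is
$$\mathcal Nu=\sum_{j=1}^p\nu_j[u]\,\tau_j,\qquad \nu_j[u]=\frac{\sum_i e^{g_{ij}}w_{ij}}{\sum_i e^{g_{ij}}}.\tag{1}$$
The gate $g_{ij}$ and the feature $w_{ij}$ are computed from the latent vector at node $i$, its position and the time. We call $\nu_j$ a *head*.

The model has **reach at most $r$** if $g_{ij}$ and $w_{ij}$ depend on $u$ only through sensors within distance $r$ of $x_i$. This holds with $r$ equal to $kM$ times the longest edge. In the lower bounds, gates and features may be arbitrary Borel functions and the $\tau_j$ arbitrary elements of $L^2$.

For a probability measure $\mu$ on $\mathcal U$, define
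$$\mathrm{Err}_\mu=\Big(\int\|\mathcal Gu-\mathcal Nu\|^2d\mu\Big)^{1/2},\qquad B=\max\Big\{2,\ \max_j\sup_{u\in\mathcal U}|\nu_j[u]|\,\|\tau_j\|\Big\}.$$
The true solutions are bounded, so $\log B$ measures the number of digits that may be lost to cancellation in (1). Finally, put
$$n_*=\min\{r^{-1},\varepsilon^{-2/(s+1)}\},\qquad L=\log(1/\varepsilon).$$

### 3.3 Theoretical analysis

The position of a shock depends linearly on the mass that has entered it. The solution near the shock is therefore a threshold function of a nonlocal sum. Our first result measures how poorly softmax pooling approximates this threshold.

**Theorem 3.1 (Cost of locating a shock).** There is a probability measure $\mu_0$ on $\mathcal U$ with the following property. For every grid, $r\ge0$ and $\varepsilon>0$, every model of reach at most $r$ with $\mathrm{Err}_{\mu_0}\le\varepsilon$ satisfies
$$pB\ge \exp(cn_*).$$

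This leaves room for a few very large terms that nearly cancel. The next theorem limits that possibility. It also applies to $\mathcal G_1u$, the orthogonal projection of $\mathcal Gu$ onto $\sin2\pi x$. By $L^1$ contraction, $\mathcal G_1$ is Lipschitz from $L^2$ into every Sobolev space. Thus the difficulty persists when the output is smooth.

**Theorem 3.2 (Cost with cancellation).** If $n_*\ge n_0$, there is a probability measure $\mu$, depending on $\varepsilon$ and $r$ and supported on finitely many smooth functions in $\mathcal U$, with the following property. On every grid, every model of reach at most $r$ with $\mathrm{Err}_\mu\le\varepsilon$ satisfies
$$p\log B\ge\exp(c\sqrt{n_*}).$$
The same holds for the target $\mathcal G_1$, with $n_*$ replaced by $\min\{r^{-1},\varepsilon^{-1/(2s+2)}\}$.

Both exponents for $\mathcal G$ are optimal up to powers of $L$.

**Theorem 3.3 (Matching constructions).** Let $0<\varepsilon<1/C$ and $0\le r\le1/2$, and let $\mu$ be any probability measure on $\mathcal U$. Suppose that all gaps between consecutive sensors are at most $\varepsilon^C$, and join sensors at distance at most $r$. For each of the following statements, there is a ReLU GraphDeepONet with $k=M=1$ and $\mathrm{Err}_\mu\le\varepsilon$ that satisfies it.

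- (a) $B=2$ and $p\le\exp(Cn_*L^4)$.
- (b) $p\log B\le\exp(C\sqrt{n_*}L^2)$.
- (c) If the graph is complete, then $B\le C$ and $p\le C\varepsilon^{-2}$. For the target $\mathcal G_1$, one can then take $p=1$.

The case $r=0$ shows that convergence needs no message passing at all. We next determine the rate for nearest-neighbour graphs on independent uniform sensors.

**Theorem 3.4 (Random nearest-neighbour graphs).** Fix $\kappa\ge1$, sample the sensors independently and uniformly, and join each to its $\kappa$ nearest neighbours. Let $e_N(p)$ be the infimum of $\mathrm{Err}_{\mu_0}$ over GraphDeepONets on this graph with $p$ basis functions and $B\le p$. The values of $k$, $M$ and all widths and depths are unrestricted. With probability one, for all $p\ge C$,
$$\frac{c}{(\log p)^{(s+1)/2}}\le\liminf_{N\to\infty}e_N(p)\le\limsup_{N\to\infty}e_N(p)\le C\left(\frac{(\log\log p)^4}{\log p}\right)^{(s+1)/2}.$$

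The proofs are in Appendices B and C.

## 4 Conclusion and discussion

For the inviscid Burgers' equation, the global decoder of GraphDeepONet replaces the CFL obstruction by an exponential cost. Cancellation between large terms reduces the exponent of $p$ from about $n_*$ to about $\sqrt{n_*}$. Reducing it further requires $\log B$ itself to be exponential in $\sqrt{n_*}$. These results are consistent with the universality theorem of Cho et al. (2024), whose proof uses the complete graph.

Some limitations remain. The upper and lower exponents differ by powers of $L$, which matter when $r$ is fixed and $\varepsilon\to0$. We do not know whether $\log B$ can be removed from Theorem 3.2. We also do not treat fixed positive viscosity or several bundled input frames.

## A Notations

| Notation | Meaning |
|---|---|
| $a$, $J$ | $a=10^{-3}$ and $J=[-a,a]$ |
| $\varphi$ | a fixed nonzero smooth function with $0\le\varphi\le1$, supported in $[1/3,2/3]$ |
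| $\varphi_{n,i}$ | $\varphi$ rescaled from $[0,1]$ to the $i$-th of $n$ equal subintervals of $J$, extended periodically |
| $\beta$ | $2a\int\varphi$, so that $\int_J\varphi_{n,i}=\beta/n$ |

For fixed $n$, the supports of the $\varphi_{n,i}$ are more than $a/n$ apart.

## B Details on the lower bounds

We use the Lax–Oleinik formula (Evans, 2010, §3.4). If $u$ is bounded and periodic and $U$ is a primitive of $u$ on $\mathbb R$, then
$$V(x)=\min_y\big[U(y)+\tfrac12(x-y)^2\big],\qquad \mathcal Gu(x)=V'(x)=x-y(x)\quad\text{a.e.}\tag{2}$$
Here $y(x)$ is the smallest minimizer, and it is nondecreasing. It satisfies $|y(x)-x|\le\|u\|_\infty$ and $y(x+1)=y(x)+1$. Hence $|\mathcal Gu|\le\|u\|_\infty$, and $\mathcal Gu$ has variation at most $2$ per period.

**Lemma B.1.** If $u,v$ are periodic and bounded by $A'$, then
$$\|\mathcal Gu-\mathcal Gv\|^2\le C(A')\,\Delta,\qquad \Delta=\max_{0\le y\le1}\Big|\int_0^y(u-v)\Big|.$$

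*Proof.* Take primitives vanishing at $0$. By periodicity, they differ by at most $(A'+3)\Delta$ on $[-A',1+A']$. By (2), $|V_u-V_v|\le(A'+3)\Delta$ on $[0,1]$. Integrate $\int_0^1(V_u-V_v)'(\mathcal Gu-\mathcal Gv)$ by parts, and use the bounds on size and variation. ∎

Consider data $u_0+\sum_{i=1}^n z_iv_i$, where $z\in\{0,1\}^n$ and the supports of the $v_i$ are more than $2r$ apart. Each node sees at most one bit. Every head is therefore an **affine ratio** $\nu=P/Q$, with $P,Q$ affine and $Q>0$ on the cube. After complementing some bits, we have
$$Q=q_0+\sum_iq_iz_i,\qquad q_0>0,\quad q_i\ge0.$$
For any function $\bar Q\ge Q$ and integer $D\ge1$,
$$\nu^{(D)}:=\frac P{\bar Q}\sum_{l<D}\Big(1-\frac Q{\bar Q}\Big)^l\quad\text{satisfies}\quad \nu-\nu^{(D)}=\nu\Big(1-\frac Q{\bar Q}\Big)^D.\tag{3}$$
The next two lemmas make different choices of $\bar Q$. Neither restricts the gates.

**Lemma B.2.** For $1\le D\le n$, an affine ratio $\nu$ is within $\sqrt2\,e^{-D/32}\max|\nu|$ of a polynomial of degree at most $2D$, in $L^2$ of the uniform probability measure on the cube.

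*Proof.* Order the bits so that $q_1\ge\dots\ge q_n$. Put $S=\sum_{i>D}q_i$ and $\bar Q=q_0+\sum_{i\le D}q_iz_i+S$. When the first $D$ bits are fixed, $\nu^{(D)}$ has degree at most $D$ in the others. Its total degree is therefore at most $2D$. If $S=0$, it equals $\nu$.

Otherwise, put $\gamma=\max\{q_D,S/D\}$ and $Y=\sum_i\min\{q_i/\gamma,1\}z_i$. The weights in $Y$ sum to at least $D$: use the first $D$ bits if $\gamma=q_D$, and the remaining bits if $\gamma=S/D$. Thus $\mathbb EY\ge D/2$, and Chernoff's bound gives $\Pr(Y<D/4)\le e^{-D/16}$.

When $Y\ge D/4$, we have $Q\ge\gamma Y\ge S/4$, so $\bar Q\le Q+S\le5Q$. Consequently,
$$\mathbb E(1-Q/\bar Q)^{2D}\le e^{-D/16}+e^{-2D/5}\le2e^{-D/16}.$$
Now apply (3). ∎

**Lemma B.3.** Split the $n$ bits as $(z',z'')$ and regard an affine ratio as a matrix. For every $D\ge1$, there is a matrix $\tilde\nu$ of rank at most $Cn^4D$ with $|\nu-\tilde\nu|\le2^{-D}|\nu|$ entrywise.

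*Proof.* Write $P=P'(z')+P''(z'')$ and $Q=Q'(z')+Q''(z'')$, assigning $q_0/2$ to each part of $Q$. The value of $Q'$ lies between its largest summand and $n+1$ times that summand. There are at most $n+1$ possible largest summands. Thus the values of $Q'$ occupy at most $Cn^2$ intervals $(2^{l'-1},2^{l'}]$, and likewise for $Q''$.

This partitions the matrix into at most $Cn^4$ rectangles. On each, take the constant $\bar Q=2^{l'}+2^{l''}\le2Q$ and put $\tilde\nu=\nu^{(D)}$. The error bound follows from (3). The columns of each rectangle are spanned by $(Q')^l$ and $P'(Q')^l$ for $l<D$, so its rank is at most $2D$. ∎

### B.1 Proof of Theorem 3.1

**The measure.** Choose a smooth odd periodic function $u_*$ with $|u_*|\le1/4$ and $u_*=-1/4$ on $[a,2/5]$. Let $\mu_0$ be the law of
$$u=u_*+\gamma\sum_{n=8,16,32,\dots}n^{-s}\sum_{i=1}^n\zeta_{n,i}\varphi_{n,i}.$$
The $\zeta_{n,i}$ are independent uniform signs. The constant $\gamma>0$ is chosen so that $|u-u_*|\le1/12$.

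Level $n$ has size $O(n^{-s})$ and $\sigma$-th derivative $O(n^{\sigma-s})$. On an interval $I$, take the Taylor polynomials of $u_*$ and of the levels $n\le1/|I|$, and discard the other levels. Summing two geometric series bounds the error by $C(s)|I|^s$. Hence $u\in\mathcal U$.

**The solution on $J$.** Put $m=\int_Ju$, so that $|m|\le a/6$. For $x\in J$, a minimizer in (2) satisfies $|y|\le a+1/3<2/5$. Normalize $U(y)=y/4$ on $[-2/5,-a]$. Then $U(y)=m-y/4$ on $[a,2/5]$.

The minima in (2) over these two intervals are $x/4-1/32$ and $m-x/4-1/32$. On $J$, we have $U\ge-a>x/4-1/32$, so no minimizer lies there. It follows that
$$\mathcal Gu(x)=\tfrac14\operatorname{sign}(2m-x)\qquad\text{for a.e. }x\in J.\tag{4}$$

**Distance from low degrees.** Condition on all signs except those of level $n$, and write $F(\zeta)=\mathcal Gu|_J\in L^2(J)$. By (4), $F$ depends only on the number of positive signs. Its successive increments have disjoint supports and squared norm $\varrho=\gamma\beta n^{-s-1}$.

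Let $\partial_i$ denote half the difference between the values at $\zeta_i=1$ and $\zeta_i=-1$. Then $\|\partial_iF\|^2=\varrho/4$, and $\|\partial_i\partial_jF\|^2=\varrho/8$ for $i\ne j$. Write $W_S=\|\widehat F(S)\|^2$ for the squared norms of the Walsh coefficients. Parseval's identity gives
$$\sum_S|S|W_S=\frac{n\varrho}4,\qquad\sum_S|S|^2W_S=\frac{n(n-1)\varrho}8+\frac{n\varrho}4\ge\frac{n^2\varrho}8.$$
Since $|S|^2\le n|S|/4+n^2\mathbf 1_{|S|>n/4}$, we obtain $\sum_{|S|>n/4}W_S\ge\varrho/16$. Thus $F$ has distance at least $\sqrt\varrho/4$ from all $L^2(J)$-valued polynomials of degree at most $n/4$.

**Conclusion.** Suppose that $2r\le a/n$. Lemma B.2 with $D=n/8$ places $\mathcal Nu|_J$ within $\sqrt2\,pBe^{-n/256}$ of such a polynomial. This holds for every value of the conditioned signs, so
$$\varepsilon\ge\sqrt\varrho/4-\sqrt2\,pBe^{-n/256}.$$
Take $n$ to be the largest power of two not exceeding $c_1n_*$. Choose $c_1$ small enough that $2r\le a/n$ and $\varepsilon\le\sqrt\varrho/8$. Then $pB\ge cn^{-(s+1)/2}e^{n/256}$, which proves the theorem for large $n_*$. For bounded $n_*$, use $pB\ge2$ and decrease $c$. ∎

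### B.2 Proof of Theorem 3.2

**A focusing wave.** Choose a smooth even periodic function $\chi$ of mean one that vanishes on $[-1/4,1/4]$ and is positive on $(1/4,3/4)$. Put
$$u_\circ(y)=-y+\int_0^y\chi,\qquad\Phi(y)=\int_0^yu_\circ+\frac{y^2}2.$$
Then $u_\circ$ is periodic. The function $\Phi$ is even and convex, and vanishes exactly on $[-1/4,1/4]$. Its Legendre transform therefore satisfies $\Phi^*(x)\ge|x|/4$, and $\Phi^*(x)=|x|/4+o(|x|)$ as $x\to0$.

**Encoding two sets.** Let $n$ be large and $z',z''\in\{0,1\}^{4n}$. Divide the bumps $(24n)^{-s}\varphi_{24n,i}$ into consecutive groups of six. Give group $l$ the coefficients
$$1,\quad-z'_l,\quad-z''_l,\quad z'_l,\quad z''_l,\quad-1.$$
Call the resulting sum $v$, and put $u=u_\circ+v$. As in Section B.1, $u\in\mathcal U$. Each bump has mass $\delta=\beta(24n)^{-s-1}$.

The primitive $W(y)=\int_{-a}^yv$ is periodic and supported in $J+\mathbb Z$. Within group $l$, the function $W/\delta$ moves monotonically between the successive values
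$$0,\quad1,\quad1-z'_l,\quad1-z'_l-z''_l,\quad1-z''_l,\quad1,\quad0.$$
Let $\mathrm{INT}=1$ if $z'_l=z''_l=1$ for some $l$, and let $\mathrm{INT}=0$ otherwise. Then $\min W=-\delta\,\mathrm{INT}$.

Fix $|x|\le1/2$. Since $\Phi'(1/2)=1/2$, the maximum of $xy-\Phi(y)$ is attained at a point with $1/4\le|y|\le1/2$, where $W=0$. Since $\Phi'\ge1$ on $[3/4,\infty)$, all values at $|y|\ge1-a$ are at least $1/10>\delta$ below this maximum. Therefore
$$Z(x):=(\Phi+W)^*(x)-\Phi^*(x)=\Big(\max_{y\in J}[xy-W(y)]-\Phi^*(x)\Big)_+.$$
By (2), $\mathcal Gu-\mathcal Gu_\circ=-Z'$. If $\mathrm{INT}=0$, then $Z=0$. If $\mathrm{INT}=1$ and $n$ is large, then
$$\big(\delta-(\tfrac14+2a)|x|\big)_+\le Z(x)\le\big(\delta-(\tfrac14-a)|x|\big)_+.$$

For the target $\mathcal G$, take the functional $\ell(f)=\delta^{-1}\int_0^{5\delta}f$. It has norm $\sqrt{5/\delta}$ and satisfies $\ell(-Z')=\mathrm{INT}$.

For the target $\mathcal G_1$, take $\ell(f)=(8\pi\delta^2)^{-1}\int_{\mathbb T}f\sin2\pi x$. It has norm at most $\delta^{-2}$ and satisfies $\ell(\mathcal G_1u)=\ell(\mathcal Gu)$. Integration by parts gives $\ell(-Z')=(4\delta^2)^{-1}\int Z\cos2\pi x$. For large $n$, this is within $0.01$ of $\mathrm{INT}$.

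**The measure.** Let $h:\mathbb Z_4\to\{\pm1\}$ take the values $1,1,-1,-1$. For $\alpha,\alpha'\in\mathbb Z_4^n$, index the bits by $(i,l)\in\{1,\dots,n\}\times\mathbb Z_4$ and set
$$z'_{i,l}=\mathbf 1[\alpha_i=l],\qquad z''_{i,l}=\mathbf 1[h(l+\alpha'_i)=-1],\qquad\zeta_i=h(\alpha_i+\alpha'_i).$$
Then $\mathrm{INT}$ is the OR of the $n$ events $\zeta_i=-1$. Expectations below are uniform unless stated otherwise.

Every polynomial within $1/3$ of OR on the cube has degree at least $d=c\sqrt n$ (Nisan and Szegedy, 1994). Linear programming duality therefore gives a function $\vartheta$ on $\{\pm1\}^n$ with
$$\mathbb E|\vartheta|=1,\qquad\mathbb E[\vartheta\,\mathrm{OR}]\ge1/3,\qquad\widehat\vartheta(S)=0\ \text{ for }|S|<d.$$
Put $\Psi(\alpha,\alpha')=\vartheta(\zeta)$. Let $\mu$ be the law of $u$ when $(\alpha,\alpha')$ has density $(1+|\Psi|)/2$.

The kernel $\Psi$ depends only on $\alpha+\alpha'$. Its operator norm on $L^2$ of the uniform probability measure is thus the largest modulus of its Fourier coefficients on $\mathbb Z_4^n$. We have $\widehat h(0)=\widehat h(2)=0$ and $|\widehat h(\pm1)|=2^{-1/2}$. A frequency with support $S$ therefore has coefficient at most $|\widehat\vartheta(S)|2^{-|S|/2}$ in modulus. Hence the operator norm is at most $2^{-d/2}$.

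**Comparing ranks.** Take $n=\lfloor c_1n_*\rfloor$, using the appropriate $n_*$ for the target. Choose $c_1$ small enough that $2r\le a/(24n)$ and $\varepsilon\|\ell\|\le0.01$. Then $F=\ell(\mathcal Nu-\mathcal Gu_\circ)$ is within $0.02$ of $\mathrm{INT}$ in $L^2(\mu)$.

Apply Lemma B.3 to every head, with $2^{-D}pB\|\ell\|\le0.01$. This gives a matrix $\tilde F$ within $0.01$ of $F$ entrywise, of rank $R\le Cpn^4\log(pBn)$. By the choice of $\mu$,
$$\mathbb E[\Psi\tilde F]\ge\tfrac13-0.06\ge\tfrac14,\qquad(\mathbb E\tilde F^2)^{1/2}\le1+0.03\sqrt2\le2.$$
The trace norm is at most $\sqrt R$ times the Hilbert–Schmidt norm, so $1/4\le2^{-d/2}\cdot2\sqrt R$. Thus $R\ge2^d/64$. Since $\log(pBn)\le Cpn\log B$ and $B\ge2$, we obtain $(p\log B)^2\ge c\,2^d/n^5$. This proves the theorem. ∎

## C Details on the constructions

A **local sum** is a function $\lambda=\sum_i\lambda_i$, where $\lambda_i$ is a bounded real Borel function of the sensor values within distance $r$ of $x_i$. These values range over $[-A,A]$. The **weight** of the sum is $\sum_i\sup|\lambda_i|$. We first show that softmax normalization can exponentiate local sums.

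**Lemma C.1.** Let $H\ge L\ge1$ and $\Gamma\ge2$. Consider $Tu=\sum_\omega e^{\mathrm i\lambda_\omega(u)}f_\omega$, with at most $e^H$ terms and $\|f_\omega\|\le e^H$. Suppose that each $\lambda_\omega$ is a local sum of weight at most $\Gamma$, with $|\lambda_\omega|\le\Lambda$ on $\mathcal U$. Then a ReLU GraphDeepONet with $k=M=1$, on the graph of Theorem 3.3, approximates $\operatorname{Re}T$ within $2\varepsilon$ in $L^2(\mu)$, with
$$p\le e^HE,\qquad\log B\le CE,\qquad E=\lceil C(\Lambda+H)\log\Gamma\rceil.$$

*Proof.* Fix one phase $\lambda$ and put $y=\lambda/\Gamma\in[-1,1]$. Choose $b_i>0$ with $\sum_ib_i=1$ and $\sup|\lambda_i|\le2\Gamma b_i$. For $0\le t\le1/4$, set
$$e^{g_i}=b_i-t\lambda_i/\Gamma,\qquad w_i=b_ie^{-g_i}\in[2/3,2].$$
The resulting head is exactly $1/(1-ty)$.

Let $L_1,\dots,L_E$ be the Lagrange polynomials for the nodes $t_l=l/(8E)$. We have the identity
$$\frac1{1-ty}-\sum_{l=1}^E\frac{L_l(t)}{1-t_ly}=\frac1{1-ty}\prod_{l=1}^E\frac{y(t-t_l)}{1-t_ly}.$$
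On the complex circle $|t|=1/4$, the right side has modulus at most $2^{1-E}$. On the same circle,
$$|L_l(t)|\le\frac{(3E)^{E-1}}{(l-1)!\,(E-l)!}\le C^E.$$
Compare coefficients of $t^m$ using Cauchy's estimate. This shows that $y^m$ is within $4^m2^{1-E}$ of a combination of these $E$ heads, with coefficients at most $4^mC^E$.

Put $\eta=\varepsilon e^{-2H}$. The Taylor polynomial $\sum_{m\le K}(\mathrm i\Gamma y)^m/m!$ is within $\eta/2$ of $e^{\mathrm i\lambda}$ on $\mathcal U$ for some $K\le C(\Lambda+H)$. Substituting the combinations of heads adds an error of at most $2e(4\Gamma)^K2^{-E}$. This is at most $\eta/2$ when the constant in $E$ is large enough. The resulting coefficients are at most $e^{CE}$.

Summing over $\omega$ and taking real parts gives an expansion (1). It has uniform error at most $\varepsilon$ and the required bounds on $p$ and $B$.

It remains to realize this expansion by networks. A ReLU encoder can map $(u(x_i),x_i)$ exactly to $(u(x_i)\mathbf e_i,x_i)\in\mathbb R^{N+1}$, where $\mathbf e_i$ is a coordinate vector. One linear message-passing step and the residual update add the first $N$ coordinates of all neighbours. Node $i$ then holds its position and all sensor values within distance $r$.

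Our gates and features are bounded Borel functions of this latent vector. Approximate them by ReLU networks almost everywhere for the sum of the laws of the $N$ latent vectors, and clip the features to $[-2,2]$. The heads remain bounded by $2$ and converge in $L^2(\mu)$ by dominated convergence. Finally, approximate the trunk functions in $L^2$. ∎

**Lemma C.2.** Let $K$ be fixed and $2\le n\le K\varepsilon^{-2}$. Suppose that $f_1,\dots,f_n:[-K,K]^m\to[-K,K]$ are $K$-Lipschitz and that each depends on at most $K$ coordinates. Then $\min_bf_b(\xi)$ is uniformly within $C\varepsilon^3$ of a sum of at most $e^H$ terms $a_\omega e^{\mathrm i\omega\cdot\xi}$, where
$$|a_\omega|\le e^H,\qquad\|\omega\|_1\le\varepsilon^{-C},\qquad H=C\sqrt n\,L^2.$$
Here $C$ depends only on $K$.

*Proof.* Normalize so that $0\le f_b\le1$, and put $\eta=1/\lceil\varepsilon^{-3}\rceil$. For integers $0\le l<1/\eta$, let $\theta_{b,l}$ be $f_b/\eta-l$ clipped to $[0,1]$. Then $\eta\sum_l\prod_b\theta_{b,l}$ is within $\eta$ of $\min_bf_b$.

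Extend each $\theta_{b,l}$ periodically by reflection, and replace it by a Fejér mean with error at most $\eta/n$. This mean takes values in $[0,1]$. Its degree and number of terms are at most $\varepsilon^{-C}$, and its coefficients have modulus at most one. Each product changes by at most $\eta$.

Let $T_d$ be the Chebyshev polynomial, with $d=\lceil C\sqrt nL\rceil$. The polynomial
$$T_d\Big(\frac{z_1+\dots+z_n}{n-1}\Big)\Big/T_d\Big(\frac n{n-1}\Big)$$
equals one at $(1,\dots,1)$. At the other points of $\{0,1\}^n$, its modulus is at most $2(1+n^{-1/2})^{-d}\le\eta$.

Its multilinear reduction is therefore within $\eta$ of $\prod_bz_b$ on all of $[0,1]^n$. This reduction has at most $(n+1)^d$ monomials, with coefficients at most $2^d$ by Möbius inversion. Substitute the Fejér means and expand. ∎

### C.1 Proof of Theorem 3.3

It suffices to obtain error $C\varepsilon$ and then rescale $\varepsilon$. For (a), it also suffices to bound $pB$, since each term can be split into $\lceil B\rceil$ equal terms.

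Let $\bar u$ be the step function equal to $u(x_i)$ from $x_i$ to the next sensor. Apply Markov's polynomial inequality on an interval of length $|x-y|^{1/2}$. This gives $|u(x)-u(y)|\le C|x-y|^{\min(s,1)/2}$ for $u\in\mathcal U$. We may therefore assume that all gaps and $\|u-\bar u\|_\infty$ are at most $\varepsilon^3$. By Lemma B.1, it suffices to approximate $\mathcal G\bar u$.

We will also use the following consequence of (2). Because a solution has variation at most $2$, it is within $2\varepsilon$ in $L^2$ of its averages on $\lceil\varepsilon^{-2}\rceil$ equal intervals. These averages are difference quotients of $V$. Thus approximating $V$ within $C\varepsilon^3$ at their endpoints gives a solution with error $C\varepsilon$, by a linear operation.

**Part (c).** Every node knows $\bar u$. Use zero gates, the above averages of $\mathcal G\bar u$ divided by $A$ as features, and $A$ times the interval indicators as trunk functions. For $\mathcal G_1$, use its single Fourier coefficient. Realize these functions as in Lemma C.1.

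**Part (a) when $n_*=\varepsilon^{-2/(s+1)}$.** Let $n$ be the power of two in $[n_*,2n_*)$, and divide the line into cells of length $1/n$. On any $\sigma$ consecutive cells, $\bar u$ is within $Cn^{-s}$ of a polynomial of degree less than $\sigma$.

Let $\xi(u)$ list the integrals of $\bar u$ over the $2n-1$ dyadic subintervals of $[0,1]$ of length at least $1/n$. Put $\rho=\varepsilon^2/L$. We claim that, for $u,v\in\mathcal U$,
$$\|\xi(u)-\xi(v)\|_\infty\le3\rho\quad\Longrightarrow\quad\|\mathcal G\bar u-\mathcal G\bar v\|\le C\varepsilon.\tag{5}$$
Each interval $[0,l/n]\subset[0,1]$ is a union of $O(L)$ dyadic intervals. Hence $\int_0^y(\bar u-\bar v)=O(\varepsilon^2)$ at cell endpoints. On $\sigma$ consecutive cells, this primitive is within $Cn^{-s-1}\le C\varepsilon^2$ of a polynomial of degree at most $\sigma$. That polynomial is controlled by its values at the $\sigma+1$ endpoints. Lemma B.1 now proves (5).

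Choose a finite $\rho$-net $\{\xi(v_l)\}$ of $\xi(\mathcal U)$ in the maximum norm. On the torus $(\mathbb R/4A\mathbb Z)^{2n-1}$, define $F=\mathcal G\bar v_l$, where $\xi(v_l)$ is the nearest net point and ties are broken by index. Then $\|F\|\le A$. By (5), $F$ is within $C\varepsilon$ of $\mathcal G\bar u$ on the $\rho$-neighbourhood of $\xi(u)$.

Convolve $F$ in each coordinate with the probability kernel proportional to
$$\left(\frac{\sin(mt/2)}{m\sin(t/2)}\right)^{2q},\qquad m=\lceil4A/\rho\rceil,\quad q=\lceil CL\rceil,$$
where $t$ is $\pi/(2A)$ times the coordinate. The displayed function is a nonnegative trigonometric polynomial of degree at most $qm$ and equals one at zero. Its mean is therefore at least $1/(2qm+1)$. At distance more than $\rho$ from zero, it is at most $4^{-q}$. The kernel thus has mass at most $\varepsilon/n$ there.

Evaluating the convolution at $\xi(u)$ approximates $\mathcal G\bar u$ within $C\varepsilon$. Its Fourier expansion has at most $e^{CnL}$ terms, with coefficients of norm at most $A$. Each point lies in $O(L)$ of the dyadic intervals, so every phase has the form
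$$\int_0^1b\bar u,\qquad\|b\|_\infty\le CLqm\le CL^3\varepsilon^{-2}.$$

We now reduce the range of these phases. Let $\Pi$ be polynomial interpolation at $\sigma$ equally spaced interior points of each cell. Then
$$\Big|\int_0^1b(\bar u-\Pi\bar u)\Big|\le CL^3\varepsilon^{-2}n^{-s}\le CnL^3.$$
The remaining part, $\int_0^1b\,\Pi\bar u$, is a sum of $\sigma n$ terms, each depending on one sensor value. Reduce each term modulo $2\pi$. The exponential is unchanged, and the new phase is a local sum with $\Lambda\le CnL^3$ and $\Gamma\le\varepsilon^{-C}$. Lemma C.1 gives $\log(pB)\le CnL^4$.

**Part (b) when $n_*=\varepsilon^{-2/(s+1)}$.** Keep the same cells and put $\bar U(y)=\int_0^y\bar u$. Interpolate $\bar U$ on each cell at $\sigma+1$ equally spaced points, including the endpoints. The resulting continuous function $\tilde U$ is within $Cn^{-s-1}$ of $\bar U$. Its derivative $\tilde u$ is periodic and bounded by $C$. Lemma B.1 gives $\|\mathcal G\tilde u-\mathcal G\bar u\|\le C\varepsilon$.

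For $x\in[0,1]$, the value $V(x)$ associated with $\tilde U$ is the minimum of $O(n)$ numbers
$$f_b=\min_{y\in\text{cell }b}\big[\tilde U(y)+\tfrac12(x-y)^2\big].\tag{6}$$
Each is a $C$-Lipschitz function of $\sigma+1$ values of $\bar U$. Each such value is a local sum of weight at most $C$. Apply Lemma C.2 and take difference quotients. The resulting expansion has $H\le C\sqrt nL^2$ and $\Lambda,\Gamma\le\varepsilon^{-C}$. Lemma C.1 proves (b).

**Parts (a) and (b) when $n_*=1/r$.** Now $r\ge\varepsilon^2$. Use $n=\lceil2/r\rceil$ equal cells per period, and choose one sensor in each cell. This sensor sees $\bar u$ throughout its cell.

Define $f_b$ by (6), with $\bar U$ in place of $\tilde U$. It equals the value of $\bar U$ at the left endpoint of cell $b$, plus a function of $\bar u$ on that cell. The endpoint value is an integer combination of cell integrals. Hence $f_b$ is a local sum involving only the $n$ chosen sensors, and $|f_b|\le C$.

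Apply Lemma C.2 with the $f_b$ themselves as coordinates, and take difference quotients. Every phase is a sum of $n$ terms, one for each chosen sensor. Reducing these terms modulo $2\pi$ gives $\Lambda,\Gamma\le2\pi n$. Lemma C.1 yields
$$\log p\le C\sqrt nL^2,\qquad\log B\le CnL^3.$$
This proves both parts. ∎

### C.2 Proof of Theorem 3.4

The circular spacings, listed from $x_0$, are distributed as independent exponential variables divided by their sum. Divide them into consecutive groups of $2\kappa+1$, leaving at most $2\kappa$ unused. Call the middle spacing of a group a *cut* if it exceeds the sum of the other $2\kappa$. These events are independent and have probability $4^{-\kappa}$.

The shortest arc from a node to one of its $\kappa$ nearest neighbours cannot contain a cut. Indeed, such an arc has at most $\kappa-1$ interior nodes. Its initial node would therefore be among the $\kappa+1$ nodes immediately on one side of the cut. The other $\kappa$ of these nodes would all be closer than the endpoint of the arc, a contradiction.

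With probability $1-O(N^{-2})$, every run of $C_\kappa\log N$ groups contains a cut, and every spacing is $O(\log N/N)$. By Borel–Cantelli, almost surely all connected components have diameter $O_\kappa(\log^2N/N)$ for large $N$. This bounds the reach for every $k$ and $M$.

For fixed $p$ and large $N$, Theorem 3.1 and $B\le p$ now give $2\log p\ge c\,\mathrm{Err}_{\mu_0}^{-2/(s+1)}$. This is the lower bound.

For the upper bound, use Theorem 3.3(a) with $r=0$ and
$$\varepsilon=C\big((\log\log p)^4/\log p\big)^{(s+1)/2}.$$
The gap condition holds for large $N$. This model uses no messages, so it can be realized on any graph. Adding zero terms brings the number of basis functions to $p$. ∎
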